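# Exact error parity for regression models at optimal accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error parity requires the errors of a regression model to have the same distribution in every group. It can be tested, but little is known about how to reach it or what it must cost. We construct a learning algorithm that satisfies error parity exactly, on average over the training sample, for every data distribution and every sample size. Its risk converges to the smallest risk of any fair regressor. The convergence needs only a moment of order above two and a non-vanishing condition on characteristic functions, and the latter cannot be dropped. With $K$ groups, $n$ observations per group and bounded residuals, the minimax risk of exact error parity has order $K^{2/n}$. We then show that the Wasserstein projection distance $\mathcal T$ can greatly understate the cost of fairness: near Gaussian noise of variance $\sigma^2$, the worst-case excess risk is asymptotic to $\pi^2\sigma^2/\log(1/\mathcal T)$. Finally, under additive noise we determine the optimal fair risk up to a universal factor, for any sensitive attribute.

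## 1 Introduction

When an audit finds a regression model unfair, one wants to know how to repair it and how much accuracy will be lost. Li, Park and Dao Duc [12] measure unfairness by a Wasserstein projection distance and obtain a data perturbation from the projection. They divide fairness criteria into expectation-based and distribution-based ones, and treat the first class. They list two exact criteria in the second class: statistical parity and error parity. The repair problem for statistical parity is solved by Wasserstein barycenters [4, 5, 11]. That solution does not carry over to error parity, because transporting an error requires the label, which is unknown when the prediction is made.

This paper solves the repair problem for error parity under squared loss. Our main result, Theorem 4.3, gives one learner that is exactly fair for all distributions and sample sizes and is asymptotically optimal. It assumes no model for the dependence of the label on the features. Three further results describe the cost: (1) about $\log K$ observations per group are necessary and sufficient to keep the worst-case risk bounded as the number of groups $K$ grows (Theorem 4.5); (2) a small projection distance guarantees a cheap repair if and only if the characteristic function of the noise has no real zero, and we find the sharp modulus for Gaussian noise (Theorem 5.1); (3) an explicit envelope of the noise laws determines the optimal fair risk up to a constant (Theorem 5.2).

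## 2 Background and related works

### 2.1 Error parity for regression models

Let $X\in\mathbb R^d$ be the features, $A$ the sensitive attribute and $Y\in\mathbb R$ the label, with joint law $\mathbb P$. Except in Theorem 5.2, $A$ takes values in $[K]=\{1,\dots,K\}$, where $K\ge2$ and $p_a=\mathbb P(A=a)>0$.

A *regressor* is a Borel function $\mathcal R=\mathcal R(X,A,\xi)$, where $\xi$ is an independent uniform variable. Its *residual law* $\mu_a$ is the law of $Y-\mathcal R$ given $A=a$, and its *risk* is $\mathbb E(Y-\mathcal R)^2$. Parity of the signed error implies parity of the absolute and squared errors.

We write $\widehat\mu(t)=\int e^{itx}d\mu$ and $m_2(\mu)=\int x^2d\mu$. We write $\delta_s$ for a point mass and $W_2$ for the quadratic Wasserstein distance. For $I\subseteq[K]$, $\mu_I$ is the convolution of the $\mu_b$ with $b\in I$, and $-a$ stands for $[K]\setminus\{a\}$.

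### 2.2 Optimal fair regression and Wasserstein projections

Wasserstein projection tests were developed for classifiers in [17, 18] and for regressors in [12]. Gursoy and Kakadiaris [7] introduced error parity and a test for it. Chi et al. [3] studied the weaker requirement of equal expected losses.

For statistical parity, the optimal excess risk is the weighted squared Wasserstein distance from the groupwise prediction laws to their barycenter [4, 11]. Chzhen and Schreuder [5] obtained exact, distribution-free statistical parity on average over the sample, and we adopt their form of guarantee. Recent extensions cover general losses [6] and approximate parity [19]. We know of no earlier counterpart of these results for error parity.

### 2.3 Convolution factors of probability laws

Our proofs draw on the arithmetic of distributions. The use of a geometric convolution series to make a signed measure positive is due to Ruzsa and Székely [16]; Pomatto, Strack and Tamuz [14] applied it to stochastic dominance. Kagan et al. [8] studied the least variance of an independent noise that makes a law symmetric. Exact simulation from samples of an unknown law is the subject of Bernoulli factories [9]. The classical theorems that we use are stated in Appendix B.

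## 3 Categorization of error parity guarantees

We distinguish a guarantee for one distribution from a guarantee for a learning procedure.

**Definition 3.1 (Fair regressor).** A regressor is *fair* if $Y-\mathcal R$ is independent of $A$. The *optimal fair risk* $V(\mathbb P)$ is the infimum of the risks of fair regressors.

**Definition 3.2 (Exact learner).** A *learner* receives $n$ independent observations from each group and the pair $(X,A)$ of a new individual, and returns a randomized prediction. It is *exact* if, for every $\mathbb P$, its error has the same law in all groups. This law, and the learner's risk, are taken over the training sample and the new individual.

Averaged over its sample, an exact learner is a fair regressor, so its risk is at least $V(\mathbb P)$.

A *calibration rule* is a special kind of learner. It computes the training residuals of a fixed regressor $\mathcal R$, draws a variable $U$ from these residuals and $A$, and predicts $\mathcal R-U$. Its error is the new residual plus $U$.

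**Examples:**

- *The swap rule.* In group $a$, let $U$ be the sum of one training residual from each other group. Every group then has error law $\mu_{[K]}$, so the rule is exact. For centered residuals its risk is $\sum_a m_2(\mu_a)$. It multiplies the risk by $K$ even when $\mathcal R$ was already fair.
- *Additive noise.* Suppose $Y=f(X,A)+\varepsilon$, where, given $A=a$, the noise $\varepsilon$ has law $\mu_a$ and is independent of $X$. The attainable residual laws are then $\mu_a*\kappa_a$, where $\kappa_a$ is the law of $f-\mathcal R$ in group $a$ and can be arbitrary.

## 4 Exact error parity from finite samples

We first build exact calibration rules that add almost no noise (Section 4.1). We then combine them into an optimal learner (Section 4.2) and find the sample size needed for many groups (Section 4.3). All proofs are in Appendix A.

### 4.1 Construction of exact calibration rules

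The idea is to follow the swap rule by a common *signed* kernel that removes most of the noise it added. Only the composition has to be nonnegative.

Let $S=(S_{b,i})$ be an array with $m+1$ residuals from each group $b$. For $j\in[m+1]^K$, let $S^j$ be the array with entry $j_b$ deleted from row $b$, for every $b$.

**Lemma 4.1 (Leave-one-out identity).** *For each array $D$ with $m$ entries per row, let $\Psi_D$ be a real function of integral one, depending measurably on $D$, with $\sup_D\|\Psi_D\|_1<\infty$. Suppose that*

$$k_a(S;x)=\frac1{(m+1)^K}\sum_j\Psi_{S^j}\Big(x-\sum_{b\ne a}S_{b,j_b}\Big)\tag{1}$$

*is nonnegative for all $a,S,x$. If $U$ has density $k_a(S;\cdot)$ in group $a$, then every group has error density $\mu_{[K]}*\mathbb E\Psi_D$.*

The difficulty is to keep (1) nonnegative for every array, including arrays with arbitrary outliers.

**Theorem 4.2 (Exactness at small cost).** *There is a countable family of exact calibration rules, each using a fixed number of residuals, with the following properties.*

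1. *Each rule satisfies $|U|\le C+\sum_{b,i}|S_{b,i}|$, where $C$ depends on the rule. Its risk is a $W_2$-continuous function of $(\mu_1,\dots,\mu_K)$.*
2. *Suppose $m_2(\nu)<\infty$ and $\widehat\nu$ has no zero in $[-B,B]$. Then the infimum of the risks of these rules at $(\nu,\dots,\nu)$ is at most $m_2(\nu)+\pi^2/B^2$.*

### 4.2 Attainment of the optimal fair risk

We use the following condition.

> **(W)** For every $a\in[K]$ and $t\in\mathbb R$, the variable $\mathbb E[e^{itY}\mid X,A=a]$ is not almost surely zero in group $a$.

It holds, for example, if the conditional laws of $Y$ are Gaussian, Laplace or otherwise infinitely divisible, with arbitrary dependence on $(X,A)$.

**Theorem 4.3 (Exact and universally consistent learning).** *For every $K$ and $d$ there is a learner, defined for all $n\ge1$, with the following properties.*

1. *It is exact for every $n$.*
2. *If $\mathbb P$ satisfies (W) and $\mathbb E|Y|^r<\infty$ for some $r>2$, its risk converges to $V(\mathbb P)$.*
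3. *The Kolmogorov distance between the error laws of any two groups, conditional on the training sample, has expectation $O(\sqrt{\log n/n})$ uniformly in $\mathbb P$.*

Thus, under (W), demanding exact fairness for all distributions at once costs nothing in the limit. Without (W) it can double the risk.

**Proposition 4.4 (Condition (W) cannot be dropped).** *Let $K=2$, and let $Y$ be uniform on $[-1,1]$ and independent of $(X,A)$. Then $V(\mathbb P)=1/3$, but every exact learner has risk at least $2/3$ for every $n$.*

### 4.3 Derivation of the minimax risk

Fix a deterministic regressor $\mathcal R$. Let $\mathcal P_{\mathcal R}$ be the class of distributions under which $|Y-\mathcal R|\le1$. Let $V_{K,n}$ be the infimum of the worst-case risk over $\mathcal P_{\mathcal R}$, among all learners that are exact on this class.

**Theorem 4.5 (Minimax risk).** *There is a universal constant $C$ such that, for all $K\ge2$ and $n\ge1$,*

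$$10^{-4}K^{2/n}\le V_{K,n}\le CK^{2/n}.$$

The upper bound comes from an explicit rule. Let $\nabla_{b,i}f(x)=f(x)-f(x-S_{b,i})$, and let $h_\lambda$ be the density of Lemma A.2 with $\lambda=K^{-1/n}/5$. In group $a$, draw $U$ from

$$\Big(\sum_{i=0}^{n-1}\nabla_{a,1}\cdots\nabla_{a,i}\Big)\prod_{b\ne a}\big(I-\nabla_{b,1}\cdots\nabla_{b,n}\big)\,h_\lambda .\tag{2}$$

## 5 Wasserstein projection distance and the cost of error parity

### 5.1 Comparison with the projection distance

Consider two groups and centered additive noise of finite variance. Use the squared transport cost of [12] with only the labels allowed to move. The projection distance from $\mathbb P$ to the distributions under which $f$ has error parity is then

$$\mathcal T=\min_\nu\sum_ap_aW_2^2(\mu_a,\nu)=p_1p_2W_2^2(\mu_1,\mu_2).$$

If $f$ is Lipschitz, letting the features move as well changes $\mathcal T$ by at most a constant factor.

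The excess risk of fairness is

$$\Delta=V(\mathbb P)-\mathbb E\varepsilon^2=\inf\{p_1m_2(\kappa_1)+p_2m_2(\kappa_2):\ \mu_1*\kappa_1=\mu_2*\kappa_2\},$$

so $\Delta\ge\mathcal T$. For statistical parity, the analogous inequality between excess risk and distance of the prediction laws is an equality. To measure the gap here, fix $\mu_1,p_1,p_2$, and let $\omega(\tau)$ be the supremum of $\Delta$ over all centered $\mu_2$ with $\mathcal T\le\tau$.

**Theorem 5.1 (Modulus of repair).** *The following hold as $\tau\to0$.*

1. *$\omega(\tau)\to0$ if and only if $\widehat\mu_1$ has no real zero.*
2. *If $\mu_1=N(0,\sigma^2)$, then*
$$\omega(\tau)=(1+o(1))\frac{\pi^2\sigma^2}{\log(1/\tau)}.$$
3. *If $\mu_1=N(0,\sigma^2)$, there is a $\mu_2$ with $\mathcal T\le\tau$ for which every regressor with projection distance at most $\tau/16$ has excess risk at least $(p_2-o(1))\sigma^2/\log(1/\tau)$.*

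Part 3 shows that the logarithm is not caused by asking for exact parity. A partial repair already has a cost of the same order.

### 5.2 Computation of the optimal fair risk

Now let $A$ take values in any standard Borel space. This covers continuous attributes, such as the pollution level that [12] divides into two groups. For residual laws $(\mu_a)$ and $L>0$, define

$$e_j(L)=\operatorname*{ess\,sup}_a\ \mu_a\big([(j-\tfrac12)L,(j+\tfrac12)L)\big),\qquad \Lambda=\inf\Big\{L>0:\sum_{j\in\mathbb Z}j^2e_j(L)\le1\Big\},$$

where $\inf\emptyset=\infty$.

**Theorem 5.2 (Envelope formula).** *There is a universal constant $C$ such that $V(\mathbb P)\le C\Lambda^2$ for every $\mathbb P$ and the residual laws of every regressor. Under additive noise with laws $\mu_a$ of median zero,*

$$\Lambda^2/64\le V(\mathbb P)\le C\Lambda^2,$$

*and a fair regressor exists if and only if $\sum_je_j(L)<\infty$ for some $L$.*

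Although the loss is quadratic, the dependence on the number of groups changes at the third moment.

**Corollary 5.2.1 (Moment threshold).** *Fix $r\ge2$. Over additive noise models with $K$ groups and $\mathbb E[|\varepsilon|^r\mid A]\le1$, the supremum of $V(\mathbb P)$ has order $K^{2(3-r)/r}$ if $r<3$, order $(\log K)^{2/3}$ if $r=3$, and order $1$ if $r>3$.*

## 6 Implementation

For a linear regressor with slope $\rho\neq0$, subtracting $U$ from the prediction is the data perturbation $x\mapsto x-U\rho/\|\rho\|^2$. It has the same direction as the closed-form perturbation in [12] and does not use the new label.

The density (2) is at most $2h_\lambda$, so it can be sampled by rejection. Its Fourier transform has compact support and takes $O(nK)$ operations per frequency. The learner of Theorem 4.3 searches a countable family, and we claim neither a convergence rate nor computational efficiency for it.

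## 7 Conclusion

Error parity can be guaranteed exactly from any sample, and under (W) and a moment condition this is compatible with asymptotically optimal accuracy. Its cost is governed by deconvolution, which explains why the Wasserstein projection distance can understate it so severely.

Our regressors are randomized and use the sensitive attribute. Like any method for this criterion, they may have to worsen predictions in some groups. Open questions include efficient versions of Theorem 4.3 and the best constants in Theorems 4.5 and 5.2, which we have not optimized.

# Appendices

## A Proofs

Put $\|f\|_*=\int(1+|x|)^2|f(x)|\,dx$, and likewise for measures. This norm is submultiplicative under convolution. Let $\mathcal W$ be the separable Banach space of real, absolutely continuous functions with $\|f\|_{\mathcal W}=\|f\|_*+\|f'\|_*<\infty$. The space $C_c^1$ is dense in $\mathcal W$, and $\|f*\mu\|_{\mathcal W}\le\|f\|_{\mathcal W}\|\mu\|_*$. Facts (B1)–(B5) and the density $g_B$ are given in Appendix B.

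**Proof for Lemma 4.1.** For each $j$, the deleted entries have laws $\mu_b$ and are independent of each other and of $S^j$. Hence $U$ has unconditional density $\mu_{-a}*\mathbb E\Psi_D$. The new residual is independent of $U$ and has law $\mu_a$. ∎

**Proof for Theorem 4.2.**

*Step 1: the rules.* Fix a countable subset of $C_c^1$ that is contained and dense in $\{f\in\mathcal W:\int f=1\}$. A rule is indexed by a function $\psi$ in this set, an integer $L\ge1$, a rational $\eta\in(0,1)$ and a sufficiently large integer $m\ge2$.

Let $Mf(x)=\sup_{|y|\le KL}|f(x+y)|$, and write $f^-$ for the negative part of $f$. Then

$$M(f*\mu)\le (Mf)*|\mu|,\qquad |M(f^-)-M(g^-)|\le M(f-g),\qquad\|Mf\|_*\le C_{K,L}\|f\|_{\mathcal W}.\tag{3}$$

The last bound follows from $\sup_J|f|\le|J|^{-1}\int_J|f|+\int_J|f'|$, which holds on any interval $J$.

For an array $D$, let $D_b$ be the empirical law of row $b$, and let $D_I$ be the convolution of these laws over $b\in I$. With $\chi(s)=\min\{1,(2-s)_+\}$, define

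$$N_D=\sum_aM\big((\psi*D_{-a})^-\big),\qquad o_D=\max_b\int\min\{1,|x|/L\}\,dD_b,\qquad \phi_D=\chi(\|N_D\|_1/\eta)\,\chi(8o_D).$$

The cutoff $\phi_D$ switches $\psi$ off when it creates too much negative mass or when outliers are frequent.

If $D$ and $D'$ differ in at most one entry per row, then $D_{-a}-D'_{-a}$ has total variation norm at most $2K/m$. By (3),

$$|\phi_D-\phi_{D'}|\le c/m,\qquad c=8+2K^2\|M\psi\|_1/\eta.\tag{4}$$

The remaining negative mass will be covered by

$$\Theta_D=2^K\Big[\phi_DN_D+\frac{c+1}m\sum_{I\subseteq[K]}(MM\psi)*D_I\Big]\ge0.$$

Put $\eta'=2^{K+2}\eta$. Since $\phi_D\|N_D\|_1\le2\eta$, we have $\sup_D\|\Theta_D\|_1\le\eta'$ for all large $m$. We allow only such $m$. With $u$ the uniform density on $[0,1]$, set

$$\Psi_D=\frac{\phi_D\psi+\Theta_D+(1-\phi_D+\eta'-\|\Theta_D\|_1)\,u}{1+\eta'}.\tag{5}$$

This function has integral one and uniformly bounded $L^1$ norm. Only its first term can be negative.

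*Step 2: nonnegativity.* Fix $S$ and $a$. Write $\sigma_j=\sum_{b\ne a}S_{b,j_b}$, and let $F(x)$ be the average over $j$ of $\phi_{S^j}\psi(x-\sigma_j)$. It suffices to show that the average of $\Theta_{S^j}(x-\sigma_j)$ is at least $F^-(x)$.

This is clear if all $\phi_{S^j}$ vanish. Otherwise $o_{S^j}<1/4$ for some $j$, so each row of $S$ has at least $3m/4\ge(m+1)/2$ entries in $[-L,L]$. At least a fraction $2^{-K}$ of the indices $j$ therefore delete only entries in $[-L,L]$.

Take such an index $j$. Let $D=S^j$, and let $s_b$ be the deleted entries. By (4),

$$F\ge\phi_D\,\psi*S_{-a}-\frac cm|\psi|*S_{-a}.$$

Expand $S_{-a}$ using $S_b=\frac m{m+1}D_b+\frac1{m+1}\delta_{s_b}$. One term is $D_{-a}$, with weight at most one. Each other term is some $D_I$ shifted by at most $KL$, with weight at most $1/m$. Hence

$$F^-\le\phi_D(\psi*D_{-a})^-+\frac{c+1}m\sum_I(M\psi)*D_I.$$

Applying $M$ gives $2^KM(F^-)\le\Theta_D$. Since $|\sigma_j|\le KL$, it follows that $\Theta_{S^j}(x-\sigma_j)\ge2^KF^-(x)$. Averaging over $j$ proves the claim, and Lemma 4.1 shows that the rule is exact.

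*Step 3: the risk.* The function $\Psi_D$ is supported in $\{|x|\le C+\sum|D_{b,i}|\}$, which gives the bound on $U$. The risk equals

$$\mathbb E\int(x+\varepsilon_1+\dots+\varepsilon_K)^2\,\Psi_D(x)\,dx,$$

where the $\varepsilon_b\sim\mu_b$ are independent of each other and of $D$. The integral is a continuous function of $(D,\varepsilon)$ with at most quadratic growth. This proves part 1.

For part 2, let all residual laws equal $\nu$. By (B1), there is $\zeta\in\mathcal W$ with $\widehat\zeta\,\widehat\nu^{K-1}=1$ on $[-B,B]$. Then $\psi_0=g_B*\zeta$ lies in $\mathcal W$, has integral one, and satisfies $\psi_0*\nu^{*(K-1)}=g_B\ge0$.

Choose $L$ with $\int\min\{1,|x|/L\}\,d\nu<1/8$. Given $\eta$, use (3) to choose $\psi$ so close to $\psi_0$ that

$$K\big\|M\big((\psi*\nu^{*(K-1)})^-\big)\big\|_*<\eta,\qquad m_2(\psi*\nu^{*K})\le m_2(\nu)+\pi^2/B^2+\eta.$$

Replacing one factor at a time and using (B3), we get

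$$\mathbb E\|\psi*(D_{-a}-\nu^{*(K-1)})\|_{\mathcal W}\le K\|\nu\|_*^{K-2}\,\mathbb E\|\psi*(D_1-\nu)\|_{\mathcal W}\to0\qquad(m\to\infty).$$

Therefore $\phi_D\to1$ in probability, and $\limsup_m\mathbb E\|\Theta_D\|_*\le2^K\eta$. By (5), the limit superior of the risk is at most $m_2(\nu)+\pi^2/B^2+C_{K,\nu}\eta$. Now let $\eta\to0$. ∎

The error law of a nearly optimal fair regressor may have Fourier zeros. The next lemma removes them.

**Lemma A.1 (Removal of zeros).** *Assume (W) and $\mathbb EY^2<\infty$. For all $B,\eta>0$, some fair regressor has risk at most $V(\mathbb P)+\eta$ and an error law whose characteristic function has no zero in $[-B,B]$.*

*Proof.* We begin with a general claim. Let $\nu_1,\dots,\nu_k$ have finite variances, and suppose their characteristic functions have no common zero in $[-B,B]$. Then, for almost every $(w,s)\in(0,\infty)^k\times\mathbb R^k$, the function

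$$H(t,w,s)=\sum_lw_le^{its_l}\widehat\nu_l(t)$$

has no zero with $|t|\le B$.

Indeed, $H>0$ at $t=0$. Where $t\neq0$ and $\widehat\nu_l(t)\ne0$, the derivatives $\partial_{w_l}H$ and $\partial_{s_l}H=itw_l\,\partial_{w_l}H$ span $\mathbb C$ over $\mathbb R$. So the zeros in question lie in a $C^1$ manifold of dimension $2k-1$, whose projection to the $(w,s)$ coordinates is a null set. This proves the claim. After normalization, $H$ is the characteristic function of a mixture of shifts of the $\nu_l$. Mixtures and shifts of regressors are again regressors.

Fix a group $a$. For $t\ne0$, the bounded regressor $t^{-1}\arg\mathbb E[e^{itY}\mid X,A]$ has $\widehat\mu_a(t)>0$ by (W). At $t=0$ every regressor does. By compactness, finitely many of these regressors have no common zero in $[-B,B]$. The claim then gives one regressor with $\widehat\mu_a\ne0$ on $[-B,B]$.

Do this in every group and apply the swap rule. The result is a fair regressor whose error law $\nu_2=\mu_{[K]}$ has finite variance and no Fourier zero in $[-B,B]$.

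Finally, let $\nu_1$ be the error law of a fair regressor with risk below $V(\mathbb P)+\eta/2$. Apply the claim to $\nu_1,\nu_2$, with $w$ close to $(1,0)$ and $s$ close to $0$. Using the same weights and shifts in all groups preserves fairness. ∎

**Proof for Theorem 4.3.** Fix a countable set of bounded regressors that is dense in $L^2$ of every finite Borel measure on $\mathbb R^d\times[K]\times[0,1]$. Pair each of them with each rule of Theorem 4.2, and list the resulting exact learners as $\mathcal L_1,\mathcal L_2,\dots$.

Learner $\mathcal L_l$ uses $n_l$ observations per group and has risk $\rho_l$. Its absolute error is at most $C_l(1+\sum|Y_i|)$, where the sum runs over its training labels and the new label. Neither $n_l$ nor $C_l$ depends on $\mathbb P$.

Under the assumptions of part 2,

$$\inf_l\rho_l=V(\mathbb P).\tag{6}$$

To see this, take the regressor of Lemma A.1, with error law $\nu$. By Theorem 4.2, some rule has risk below $V(\mathbb P)+2\eta+\pi^2/B^2$ on a $W_2$-neighborhood of $(\nu,\dots,\nu)$. By density, some regressor in our countable set has its residual laws in this neighborhood. Let $\eta\to0$ and $B\to\infty$.

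We now define the learner. Choose $k_n\to\infty$ so slowly that, for all large $n$, the numbers $k_n$, $n_l$ and $C_l$ with $l\le k_n$ are at most $\log n$. For the finitely many smaller $n$, use the swap rule with $\mathcal R=0$.

Split the sample into $2N$ disjoint blocks with $\lfloor\log n\rfloor+1$ observations per group, where $N\asymp n/\log n$. On each of the first $N$ blocks, train $\mathcal L_l$ and record its squared error on the last observation of group 1, which it has not used. Let $\tilde\rho_l$ be the average of these errors, and let $l^*$ minimize $\tilde\rho_l$ over $l\le k_n$. For each new prediction, choose one of the other $N$ blocks uniformly at random and run $\mathcal L_{l^*}$ on it.

Given the first $N$ blocks, this is the exact learner $\mathcal L_{l^*}$ run on fresh data. Part 1 follows.

For part 2, let $q=\min\{r/2,2\}>1$. Each recorded squared error has mean $\rho_l$, by exactness, and has $L^q$ norm at most $C_{\mathbb P}(\log n)^4$. By (B4),

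$$\mathbb E\max_{l\le k_n}|\tilde\rho_l-\rho_l|\le C_{\mathbb P}'(\log n)^5N^{1/q-1}\to0.$$

Thus $\mathbb E\rho_{l^*}\le\min_{l\le k_n}\rho_l+o(1)$, and (6) completes the proof of part 2.

For part 3, condition on the first $N$ blocks, and let $F$ be the common error distribution function of $\mathcal L_{l^*}$. Generate one new error in group $a$ from each remaining block. These $N$ errors are independent with distribution function $F$. The conditional expectation of their empirical distribution function, given the sample, is the learner's conditional error distribution function $F_a$. Jensen's inequality and (B5) give $\mathbb E\|F_a-F\|_\infty\le\sqrt{\pi/(2N)}$. ∎

**Proof for Proposition 4.4.** The prediction $0$ is fair and optimal, so $V(\mathbb P)=1/3$.

Let $Z$ be the prediction of an exact learner in group 1. Replace the label law of that group by $(1-\eta)\,\mathrm{Unif}[-1,1]+\eta\delta_0$, keeping the labels independent of $X$. For each integer $k\ne0$, the characteristic function of the error in group 2 vanishes at $k\pi$. Exactness gives $\eta\,\mathbb E_\eta e^{-ik\pi Z}=0$.

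As $\eta\to0$, the law of the training sample converges in total variation. Hence $\mathbb Ee^{-ik\pi Z}=0$ under $\mathbb P$ as well. So $Z$ is uniform modulo 2, and $\mathbb EZ^2\ge1/3$. The new label is centered and independent of $Z$, so the risk is at least $2/3$. ∎

Theorems 4.5 and 5.2 use a density for which all translations of bounded size are small perturbations.

**Lemma A.2 (A slowly varying density).** *Let $F(x)=\int_0^1e^{(ix-1)s}ds$. Let $h$ be the probability density proportional to $|F(x/12)|^4$, and put $h_\lambda(x)=\lambda h(\lambda x)$. Then $h$ is even and positive, and $m_2(h)<\infty$.*

*For a probability measure $w$, put $q=h_\lambda*w$. On the Banach space of smooth functions with norm*

$$\|f\|_q=\sup_{k\ge0,\ x\in\mathbb R}\frac{|f^{(k)}(x)|}{\lambda^kq(x)},$$

*we have $\|q\|_q=1$ and $\|f-\delta_s*f\|_q\le(e^{\lambda|s|}-1)\|f\|_q$.*

*Proof.* With $z=1-ix$, we have $F=(1-e^{-z})/z$, so $1-e^{-1}\le|zF|\le1+e^{-1}$. Together with $F(-x)=\overline{F(x)}$, this gives the first assertions.

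One integration by parts gives $|zF^{(k)}|\le1+e^{-1}$ for $k\ge1$. Thus $|F^{(k)}|\le3^k|F|$. Leibniz's rule applied to $F^2\bar F^2$ now gives $|h^{(k)}|\le h$, and hence $|q^{(k)}|\le\lambda^kq$.

If $\|f\|_q<\infty$, the derivatives of $f$ are bounded by $C\lambda^k$, so $f$ equals its Taylor series. Expanding $f^{(k)}(x-s)$ about $x$ proves the last bound. ∎

**Proof for Theorem 4.5.**

*Upper bound.* Use Lemma A.2 with $q=h_\lambda$. Each $\nabla_{b,i}$ has operator norm at most $e^\lambda-1\le\theta$, where $\theta=K^{-1/n}/4$. The operator in (2) therefore differs from the identity by at most

$$(1-\theta)^{-1}(1+\theta^n)^{K-1}-1\le\tfrac43e^{1/4}-1<1.$$

So (2) lies between $0$ and $2h_\lambda$. Its integral is one, because differences integrate to zero.

Let $N_bf=f-\mu_b*f$. The residuals are independent, so averaging (2) over the sample replaces each $\nabla_{b,i}$ by $N_b$. The error density in group $a$ is thus

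$$(I-N_a)\sum_{i=0}^{n-1}N_a^i\prod_{b\ne a}(I-N_b^n)\,h_\lambda=\prod_{b=1}^K(I-N_b^n)\,h_\lambda.$$

This does not depend on $a$, and it is at most $(1+\theta^n)^Kh_\lambda\le2h_\lambda$. The risk is at most $50\,m_2(h)K^{2/n}$.

*Lower bound.* Suppose a learner is exact on $\mathcal P_{\mathcal R}$ and has worst-case risk $L^2<\infty$. Take $X$ constant, and let the residual in group $a$ be Bernoulli with parameter $z_a\in[0,1]$. The choice $z_a=1/2$ for all $a$ shows that $L\ge1/2$.

Put $t=1/(2L)\le1$, and let $\Phi(z)$ be the characteristic function of the common error law at $t$. Then $|\Phi-1|\le tL=1/2$ on $[0,1]^K$. For every $a$,

$$\Phi(z)=(1-z_a+z_ae^{it})\,Q_a(z),$$

where $Q_a$ is the expectation of a function of the training sample. Hence $Q_a$ is a polynomial of degree at most $n$ in each variable.

Taking $a\ne b$ shows that $\Phi$ has degree at most $n$ in $z_b$. Taking $a=b$ shows that $\Phi$ vanishes whenever $z_b=z_*$, where $z_*=(1-e^{it})^{-1}$. We have $\operatorname{Re}z_*=1/2$ and $|z_*|=1/(2\sin(t/2))\le2.1L$.

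Let $\ell_0,\dots,\ell_n$ be the values at $z_*$ of the Lagrange basis polynomials for the nodes $0,1/n,\dots,1$. Since $|z_*-s|\le|z_*|$ for $s\in[0,1]$,

$$\sum_j\ell_j=1,\qquad\sum_j|\ell_j|\le\sum_j\frac{|z_*|^nn^n}{j!(n-j)!}\le(2e|z_*|)^n.$$

For $y=(y_0,\dots,y_n)\in[1,2]^{n+1}$, put $|y|=\sum_jy_j$ and define $H$ and $G$ by

$$H(y)=\sum_{j_1,\dots,j_K}y_{j_1}\cdots y_{j_K}\,\Phi(j_1/n,\dots,j_K/n)=|y|^KG(y).$$

The function $G$ is a weighted average of values of $\Phi$, so $|G-1|\le1/2$.

The operator $\sum_j\ell_j\partial_j$ replaces one factor $y_{j_b}$ at a time by $\ell_{j_b}$. By Lagrange interpolation, this evaluates $\Phi$ at $z_b=z_*$. Hence $\sum_j\ell_j\partial_jH=0$, which reads

$$\frac{K\,G(y)}{|y|}=-\sum_j\ell_j\,\partial_jG(y).$$

Integrate over $[1,2]^{n+1}$. The real part of the left side is at least $K/(4(n+1))$. Each $\int\partial_jG$ has modulus at most one, because any two values of $G$ differ by at most one. Therefore

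$$K\le4(n+1)(2e|z_*|)^n\le(16e|z_*|)^n\le(100L)^n.\qquad∎$$

The remaining proofs use the geometric series of Ruzsa and Székely [16].

**Lemma A.3 (Geometric sum).** *Let $G$ be a nonnegative measure of mass $\rho\le1/2$. Then $w=(1-\rho)\sum_{k\ge0}G^{*k}$ is a probability measure with $G*w\le w$ and $m_2(w)\le12\,m_2(G)$.*

*Proof.* We have $w-G*w=(1-\rho)\delta_0$. Also $m_2(G^{*k})\le k^2\rho^{k-1}m_2(G)$, and $\sum_{k\ge1}k^22^{1-k}=12$. ∎

**Proof for Theorem 5.1.** Put $\delta=\sqrt{\tau/(p_1p_2)}$, so that the constraint is $W_2(\mu_1,\mu_2)\le\delta$. In the Gaussian case we may take $\sigma=1$ by scaling.

*Upper bounds.* Suppose $\widehat\mu_1$ has no zero. By (B1), choose $\zeta\in\mathcal W$ with $\widehat\zeta\,\widehat\mu_1=1$ on $[-B,B]$, and put $G=\zeta*(\mu_2-\mu_1)$. Couple the noises $\varepsilon_1,\varepsilon_2$ optimally, and let $D=|\varepsilon_1-\varepsilon_2|$. We bound a difference of translates of $\zeta$ through $\zeta'$ when $D\le1$, and by the triangle inequality otherwise. This gives

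$$\|G\|_*\le4\|\zeta\|_{\mathcal W}\Big(\mathbb E\big[\min\{1,D\}(1+|\varepsilon_1|)^2\big]+\delta^2\Big).\tag{7}$$

For fixed $B$, the right side tends to zero as $\delta\to0$, uniformly in $\mu_2$.

When $\|G\|_*\le1/2$, apply Lemma A.3 to $|G|$ and set

$$\kappa_1=g_B*(w+G*w),\qquad\kappa_2=g_B*w.$$

Both are probability measures, since $0\le w+G*w\le2w$ and $\int G=0$. On $[-B,B]$ we have $\widehat\mu_1(1+\widehat G)=\widehat\mu_2$, and $\widehat g_B$ vanishes elsewhere. Thus $\mu_1*\kappa_1=\mu_2*\kappa_2$, and

$$\Delta\le\pi^2/B^2+24\|G\|_*.\tag{8}$$

Letting $\delta\to0$ and then $B\to\infty$ proves the "if" direction of part 1.

In the Gaussian case take $\widehat\zeta(t)=\chi_B(t)e^{t^2/2}$. Here $\chi_B$ is a smooth even cutoff that equals one on $[-B,B]$, vanishes outside $[-B-1,B+1]$, and has derivatives bounded independently of $B$. Four integrations by parts give

$$\|\zeta\|_{\mathcal W}\le C\sup_x(1+x^4)(|\zeta|+|\zeta'|)\le e^{B^2/2+O(B)}.$$

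By Cauchy–Schwarz, the bracket in (7) is $O(\delta)$. Fix $\eta\in(0,1)$ and take $B^2=2(1-\eta)\log(1/\delta)$. Then $\|G\|_*\le\delta^{\eta-o(1)}$. Since $2\log(1/\delta)\sim\log(1/\tau)$ and $\eta$ is arbitrary, (8) gives the upper bound in part 2.

*Necessity in part 1.* Suppose $\widehat\mu_1(t_0)=0$, and take $\mu_2=(1-\eta)\mu_1+\eta\delta_0$. Then $\mathcal T\to0$ as $\eta\to0$. Fairness forces $\widehat\kappa_2(t_0)=0$, and $\cos x\ge1-x^2/2$ gives $\Delta\ge2p_2/t_0^2$.

*Lower bound in part 2.* Let $B^2=2\log(1/\delta)$, and fix an integer $J\ge1$. Put $t_j=B(1+j/J)$ for $0\le j\le J^2$, and let

$$v(x)=\frac1{J^2+1}\sum_j(-1)^j\sin(t_jx).$$

Let $\mu_2$ be the law of $Z+\delta v(Z)$, where $Z$ is standard normal. This law is symmetric, and $W_2(\mu_1,\mu_2)\le\delta$. A first-order expansion gives

$$\widehat\mu_2(t)=e^{-t^2/2}+\frac{t\delta}{2(J^2+1)}\sum_j(-1)^j\big(e^{-(t+t_j)^2/2}-e^{-(t-t_j)^2/2}\big)+O(t^2\delta^2).\tag{9}$$

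We have $e^{-t_j^2/2}\le\delta=o(B\delta)$, and the gaps between the $t_j$ tend to infinity. For small $\delta$, the real numbers $\widehat\mu_2(t_j)$ therefore alternate in sign. So $\widehat\mu_2$ has a zero in each interval $[t_j,t_{j+1}]$, and fairness forces $\widehat\kappa_1$ to vanish at these zeros.

Let $c_J$ be the infimum of the second moments of laws whose characteristic function has a zero in each interval $[1+j/J,\,1+(j+1)/J]$, $0\le j<J^2$. We have shown that $m_2(\kappa_1)\ge c_J/B^2$. The two error laws have equal second moments, so $m_2(\kappa_2)\ge m_2(\kappa_1)-3\delta$. Hence $\Delta\ge c_J/B^2-3\delta$.

It remains to show that $\liminf_Jc_J\ge\pi^2$. If not, a sequence of such laws with $J\to\infty$ converges weakly to a law with second moment below $\pi^2$. The characteristic functions converge locally uniformly, so that of the limit vanishes for $|t|\ge1$. This contradicts (B2).

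*Part 3.* Use the same construction with $v(x)=\sin(Bx)$. As in (9), $|\widehat\mu_2(B)|=(1+o(1))B\delta/2$, while $\widehat\mu_1(B)=\delta$. If $W_2(\mu_1*\kappa_1,\mu_2*\kappa_2)\le\delta/4$, then

$$|\widehat\mu_2(B)\,\widehat\kappa_2(B)|\le\delta+B\delta/4.$$

Thus $|\widehat\kappa_2(B)|\le1/2+o(1)$, which gives $m_2(\kappa_2)\ge(1-o(1))/B^2$. ∎

**Proof for Theorem 5.2.**

*Construction.* Suppose first that $\Gamma=\sum_{j\ne0}e_j(1)\delta_j$ has mass at most $1/16$. Apply Lemma A.3 to $8\Gamma$, and put $q=h_\lambda*w$ with $\lambda=2/5$. Then $\Gamma*q\le q/8$. Since $|q'|\le\lambda q$, we also have $q(x-s)\le e^{1/5}q(x-j)$ whenever $|s-j|\le1/2$.

Split $\mu_a$ into its parts inside and outside $[-1/2,1/2)$, and use Lemma A.2 for the inside part. For almost every $a$,

$$\|f-\mu_a*f\|_q\le\Big(e^{1/5}-1+\frac1{16}+\frac{e^{1/5}}8\Big)\|f\|_q\le\frac12\|f\|_q.$$

With $N_af=f-\mu_a*f$, the series $\kappa_a=\sum_{k\ge0}N_a^kq$ therefore converges. It is measurable in $a$, and it satisfies $\mu_a*\kappa_a=q$ and $\|\kappa_a-q\|_q\le1$. So $\kappa_a$ is a probability density. Subtracting $U\sim\kappa_A$ from the prediction gives a fair regressor with risk at most $m_2(h_{2/5})+96\,m_2(\Gamma)$.

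*Change of scale.* For odd $k$, cell $j\ne0$ at scale $kL$ is a union of cells $i$ at scale $L$ with $|i|\ge k|j|/2$. Hence

$$\sum_{j\ne0}e_j(kL)\le\sum_{|i|\ge k/2}e_i(L),\qquad\sum_jj^2e_j(kL)\le\frac4{k^2}\sum_ii^2e_i(L).$$

If $\sum_ie_i(L)<\infty$, the construction applies at scale $kL$ for large $k$, so a fair regressor exists. If $\sum_ii^2e_i(L)\le1$, it applies at scale $9L$ with $m_2(\Gamma)\le1/16$. This proves $V(\mathbb P)\le C\Lambda^2$.

*Lower bound.* Under additive noise, suppose $\mu_a*\kappa_a=\nu$ for almost every $a$. Choose $L$ with $\nu(|x|>L/4)\le1/4$. Since $\mu_a$ has median zero, $\kappa_a(|x|>L/4)\le1/2$. It follows that

$$e_j(L)\le2\,\nu\big([(j-\tfrac34)L,(j+\tfrac34)L]\big).$$

Each point lies in at most two of these intervals, and $|x|\ge|j|L/4$ on the $j$th. Therefore

$$\sum_je_j(L)\le4,\qquad\sum_jj^2e_j(L)\le64\,m_2(\nu)/L^2.$$

The first bound gives the necessity of the existence condition. By Chebyshev's inequality, any $L>8\sqrt{m_2(\nu)}$ is an admissible choice, so the second bound gives $\Lambda^2\le64\,m_2(\nu)$. ∎

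**Proof for Corollary 5.2.1.** Define $s\ge1$ by $s^r=\sum_{j=1}^Kj^{2-r}$. We show that the supremum has order $s^2$.

For $j\ne0$, put $c_j=(|j|L/2)^re_j(L)$. The moment assumption gives $c_j\le1$ and $\sum_jc_j\le K$. Thus

$$\sum_jj^2e_j(L)=(2/L)^r\sum_{j\ne0}|j|^{2-r}c_j\le2(2s/L)^r,$$

and so $\Lambda\le4s$.

Conversely, let $\mu_a$ put mass $\frac12(as)^{-r}$ at each of $\pm as$ and the rest at $0$. For $L\le s/2$, the nonzero atoms lie in distinct cells, and those of group $a$ have $|j|\ge2a$. Hence $\sum_jj^2e_j(L)\ge4$, and so $\Lambda\ge s/2$. Theorem 5.2 completes the proof. ∎

## B Classical results used in the proofs

**(B1) Wiener's local inversion theorem** [15]. If $\|f\|_*<\infty$ and $\widehat f$ has no zero on a compact set, there is $g$ with $\|g\|_*<\infty$ and $\widehat f\,\widehat g=1$ on that set.

We use the following consequence. If $m_2(\mu)<\infty$ and $\widehat\mu\ne0$ on $[-B,B]$, then some $\zeta\in\mathcal W$ satisfies $\widehat\zeta\,\widehat\mu=1$ there. To obtain it, take $f=\mu*\gamma$, where $\gamma$ is the standard normal density, and set $\zeta=\operatorname{Re}(g*\gamma)$.

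**(B2) Bohman's theorem** [2]. A probability law whose characteristic function vanishes for $|t|\ge B$ has second moment at least $\pi^2/B^2$. The minimum is attained by the even density

$$g_B(x)=\frac{4\pi B\cos^2(Bx/2)}{(\pi^2-B^2x^2)^2}.$$

**(B3) Law of large numbers** [10]. Averages of i.i.d. integrable elements of a separable Banach space converge to their mean in expected norm.

**(B4) The von Bahr–Esseen inequality** [1]. Independent centered variables $Z_i$ satisfy $\mathbb E|\sum_iZ_i|^q\le2\sum_i\mathbb E|Z_i|^q$ for $1\le q\le2$.

**(B5) The Dvoretzky–Kiefer–Wolfowitz inequality** [13]. The empirical distribution function $F_N$ of $N$ independent draws from $F$ satisfies $\Pr(\|F_N-F\|_\infty>s)\le2e^{-2Ns^2}$. In particular, $\mathbb E\|F_N-F\|_\infty\le\sqrt{\pi/(2N)}$.
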